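# The power series and spectrum of the mean NTK at finite width

Claude

*Autonomous unpublished manuscript*

## Abstract

At infinite width the Neural Tangent Kernel (NTK) on the sphere is a power series whose decay is set by the activation function. We ask what becomes of this decay when the width is finite and the NTK is averaged over the initialization. For smooth activations we find that depth then changes the decay exponent. For a Tanh network with $L$ hidden layers, the eigenvalue at frequency $k$ satisfies $\log(1/\bar\lambda_k)\sim\frac{L+2}{2}(Dk^2)^{1/(L+2)}$, where $D$ is an explicit multiple of the product of the first $L-1$ widths. Each additional layer therefore strictly enlarges the reproducing kernel Hilbert space, and so does narrowing any hidden layer but the last. We also prove two-sided bounds that are uniform in the width $m$. The infinite width decay law survives up to frequency $m^{3/2}$ for Tanh, but only up to frequency $\log m$ for the Gaussian, Erf and GELU activations.

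## 1 Introduction

The spectrum of the Neural Tangent Kernel (Jacot et al., 2018) determines which functions a wide network can learn and how quickly it learns them. Murray, Jin, Bowman and Montúfar (2022) study this spectrum by expanding the infinite width NTK in powers of the input correlation. With one hidden layer they find three behaviors. The coefficients decay polynomially for ReLU, at least as fast as $e^{-c\sqrt p}$ for Tanh, and geometrically for the Gaussian activation. The eigenvalues, and hence the reproducing kernel Hilbert space (RKHS), follow from the coefficients.

The existence of such a series uses only that the first layer is Gaussian. The *mean NTK* of a finite network, meaning its NTK averaged over the initialization, therefore has one too. This kernel is the NTK of an infinite ensemble of finite networks (Littwin et al., 2020), and it converges to the usual NTK as the widths grow. Convergence says nothing about the tail of the series, however, and it is the tail that determines the RKHS. We therefore ask:

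*Do the coefficients and eigenvalues of the NTK keep their decay rates at finite width?*

For ReLU the tail of the series keeps its rate. For the standard smooth activations the rates change at every finite width once there are two hidden layers, and we determine the new ones.

### 1.1 Contributions

- In Theorems 3.2 and 4.1 we find the logarithmic asymptotics of the coefficient tails and of the eigenvalues, with exact constants, at every depth and for all widths $m_l\ge2$. This covers Tanh, Sigmoid, Softplus and SiLU.
- In Theorems 4.2 and 4.3 we give matching upper and lower bounds whose constants do not depend on the widths. They locate the frequency at which the infinite width law fails. The second theorem covers the Gaussian, Erf and GELU activations. For $L\ge3$ it omits the frequencies $k=m^{3/2+o(1)}$.
- In Corollary 4.4 we deduce a strict hierarchy of RKHSs in depth and in width. For example, two Tanh layers of finite width give a larger RKHS than any number of infinitely wide Tanh layers.

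### 1.2 Related work

**Spectrum at infinite width:** for ReLU the RKHS of the NTK does not depend on the depth (Bietti & Bach, 2021; Chen & Xu, 2021). Holzmüller & Schölpple (2026) extend this to a broad class of finitely smooth activations. For smooth non-polynomial activations they prove that the eigenvalues decay faster than any polynomial. Murray et al. (2022) give rates for shallow Tanh and Gaussian networks, building on Daniely et al. (2016), Panigrahi et al. (2020) and Azevedo & Menegatto (2015). The link between analyticity in a strip and Hermite decay, which underlies our case $L=1$, is due to Hille (1940). Di Lillo et al. (2024) study depth through moments of the angular power spectrum, which are also our main tool.

**Finite width corrections:** Hanin & Nica (2020) compute the first two moments of the diagonal of the ReLU NTK. Expansions in $1/m$ are developed by Dyer & Gur-Ari (2020), Roberts et al. (2022) and Hanin (2024). These control a kernel up to an additive power of $1/m$, so they do not determine the tail of its spectrum. Littwin et al. (2020) call the mean NTK the neural mean kernel, and report from ReLU simulations that it hardly depends on the width. We know of no earlier decay rate for it with a smooth activation and $L\ge2$.

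**Heavy tails in finite networks:** Vladimirova et al. (2019) showed that the preactivations of a finite Gaussian network become more heavy tailed with each layer. Exact laws for linear and ReLU networks are given by Zavatone-Veth & Pehlevan (2021) and Noci et al. (2021). The same products of Gaussians drive our results. Those works concern the law of a preactivation at one input, whereas we must bound derivatives of all orders in the input, from both sides and uniformly in the widths.

## 2 Preliminaries

Inputs lie on the unit sphere $\mathbb S^d$, $d\ge2$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$ for a random variable $X$, and $[t^j]F$ for the $j$th Taylor coefficient of $F$ at $0$. The notation $A\sim B$ means $A/B\to1$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the activation, the depth, $d$ and the hyperparameters. **They do not depend on the widths unless we say that the widths are fixed.**

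### 2.1 Parametrization and the mean NTK

We use the parametrization of Murray et al. (2022), with $L\ge1$ hidden layers of widths $m_1,\dots,m_L$:
$$
g^{(1)}=\gamma_wW^{(1)}x+\gamma_bb^{(1)},\qquad u^{(l)}=\frac{\sigma_w}{\sqrt{m_l}}\phi(g^{(l)}),
$$
$$
g^{(l+1)}=W^{(l+1)}u^{(l)}+\sigma_bb^{(l+1)}\quad(l<L),\qquad f=W^{(L+1)}u^{(L)}.
$$

**Assumption 1.** The parameters $\theta$ are independent $\mathcal N(0,1)$ variables. The hyperparameters $\gamma_w,\gamma_b,\sigma_w,\sigma_b$ are positive, $\gamma_w^2+\gamma_b^2=1$, and all widths are at least $2$.

This assumption is in force throughout. The mean NTK is
$$
\bar\Theta(\rho)=\mathbb E\langle\nabla_\theta f(x),\nabla_\theta f(y)\rangle,\qquad\rho=\langle x,y\rangle .
$$
Averaging over $W^{(L+1)}$ shows that it does not depend on $m_L$. For $L=1$ it therefore equals the infinite width NTK.

### 2.2 Activation functions

Let $\|\cdot\|_I$ be the $L^2$ norm for the uniform probability measure on $[-1,1]$.

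**Assumption 2.** The activation $\phi$ is smooth, and there are $\nu\in\{1,\frac12\}$ and $B\ge1$ such that for all $r\ge1$
$$
\|\phi^{(r)}\|_\infty\le B^r(r!)^\nu,\qquad\|\phi^{(r)}\|_I\ge B^{-r}(r!)^\nu .
$$
If $\nu=1$, we also require that $(\|\phi^{(r)}\|_\infty/r!)^{1/r}$ and $(\|\phi^{(r)}\|_I/r!)^{1/r}$ converge to a common limit $1/a$.

We say that $\phi$ is of *Tanh type* if $\nu=1$ and of *Gaussian type* if $\nu=\frac12$. Tanh is of Tanh type with $a=\pi/2$, and Sigmoid, Softplus and SiLU are of Tanh type with $a=\pi$. Gaussian densities, Erf and GELU are of Gaussian type. These facts are checked in Appendix A.1. We put $\Lambda=\|\phi'\|_\infty$ and, for Tanh type,
$$
D=\frac{4a^2}{\gamma_w^2}\prod_{l=1}^{L-1}\frac{m_l}{\Lambda^2\sigma_w^2}.
$$

## 3 Expressing the mean NTK as a power series

Write $f=F(z,\vartheta)$, where $z=g^{(1)}(x)\sim\mathcal N(0,I_{m_1})$ and $\vartheta$ collects the parameters after the first layer. Let $\Pi_n$ be the projection onto Hermite polynomials of total degree $n$ in $z$, with $\Pi_{-1}=0$. The following statement is a routine consequence of Mehler's formula.

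**Proposition 3.1.** *Let $\phi$ be ReLU or satisfy Assumption 2, and set $\beta_n=\mathbb E\|\Pi_n\nabla_\vartheta F\|^2+\mathbb E\|\Pi_{n-1}\nabla_zF\|^2$. Then on $[-1,1]$*
$$
\bar\Theta(\rho)=\sum_{n\ge0}\beta_n(\gamma_b^2+\gamma_w^2\rho)^n=\sum_{p\ge0}\bar\kappa_p\rho^p, \tag{1}
$$
*where the $\bar\kappa_p$ are nonnegative and summable. Under Assumption 2, if all widths equal $m\to\infty$, then $\bar\Theta$ converges pointwise and boundedly to the infinite width NTK.*

We measure the decay of the series by its tails $T_p=\sum_{q\ge p}\bar\kappa_q$. This is exactly the uniform error made by truncating (1) below degree $p$.

**Theorem 3.2.** *Fix the widths and let $p\to\infty$.*

1. *If $\phi$ is ReLU, then $T_p\asymp p^{-1/2}$.*
2. *If $\phi$ is of Tanh type, then $\log(1/T_p)\sim\frac{L+1}{2}(Dp)^{1/(L+1)}$.*
3. *If $\phi$ is of Gaussian type, $L\ge2$ and the widths are equal, then $\log(1/T_p)\asymp p^{1/L}$.*

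The ReLU tail is that of the shallow coefficients $\Theta(p^{-3/2})$ in Lemma 3.2 of Murray et al. (2022). In the other two cases each layer adds one to the reciprocal of the exponent.

We obtain all results for smooth activations from one sequence of numbers. Along the great circle $x(t)=(\cos t,\sin t,0,\dots,0)$, define
$$
M_r=\mathbb E\big\|\partial_t^r\nabla_\theta f(x(t))\big|_{t=0}\big\|^2=(-1)^r\partial_t^{2r}\bar\Theta(\cos t)\big|_{t=0}.
$$
Differentiation under the expectation is allowed because all derivatives of $f$ are polynomially bounded in $\theta$.

**Theorem 3.3.** *Under Assumption 2 we have $M_0\asymp1$, and the following hold for integers $r\ge1$.*

1. *For Tanh type, $M_r^{1/r}\asymp r^3\prod_{l<L}(1+r/m_l)$. The upper bound also holds for Gaussian type.*
2. *For Tanh type and fixed widths, $M_r^{1/r}\sim D^{-1}(2r/e)^{L+2}$ as $r\to\infty$.*
3. *For Gaussian type with $L\ge2$ and all widths equal to $m$,*
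$$
M_r^{1/r}\gtrsim r^2\Big(1+\frac r{\log m}\Big)\Big(1+\frac rm\Big)^{L-2}.
$$
*The reverse inequality holds for all $r$ if $L=2$. If $L\ge3$ it holds for $r\notin(m^{1-\eta},m\log m)$, with a constant depending on $\eta\in(0,\frac12]$.*

The proof is in Appendix B. The difficulty in the lower bounds is that a high derivative of a composition is a long sum of terms of both signs. We view this sum as a polynomial in one Gaussian variable that does not affect the forward pass, and extract a single coefficient.

## 4 Analyzing the spectrum of the mean NTK

Under the uniform probability measure on $\mathbb S^d$, the eigenfunctions of $\bar\Theta$ are the spherical harmonics. We denote the eigenvalue at frequency $k$ by $\bar\lambda_k$. The results of this section are proved in Appendix C.

### 4.1 Analysis at fixed width

**Theorem 4.1.** *Let $\phi$ be of Tanh type and fix the widths. As $k\to\infty$,*
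$$
\log\frac1{\bar\lambda_k}\sim\frac{L+2}{2}\,(Dk^2)^{1/(L+2)} .
$$
*For Tanh itself, $D=\pi^2m_1\cdots m_{L-1}\big/\big(\gamma_w^2\sigma_w^{2(L-1)}\big)$.*

Given the activation and the hyperparameters, the tail of the spectrum thus determines both the depth and the product $m_1\cdots m_{L-1}$.

The formula has a simple heuristic reading. With probability about $e^{-Ls^2/2}$, each hidden weight matrix has a large singular value $s$. A neuron in the last hidden layer can then be steep enough to have power about $e^{-\sqrt Dk/s^L}$ at frequency $k$. Minimizing $Ls^2/2+\sqrt Dk/s^L$ over $s$ gives the stated expression.

### 4.2 Analysis uniformly in the width

Let $m_{(1)}\le\dots\le m_{(L-1)}$ be the first $L-1$ widths in increasing order.

**Theorem 4.2.** *Let $\phi$ be of Tanh type. For all widths and all $k,p\ge C$,*
$$
\log\frac1{\bar\lambda_k}\asymp\min_{0\le j<L}\big(k^2m_{(1)}\cdots m_{(j)}\big)^{\frac1{j+3}},\qquad
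\log\frac1{T_p}\asymp\min_{0\le j<L}\big(p\,m_{(1)}\cdots m_{(j)}\big)^{\frac1{j+2}} .
$$

The term $j=0$ does not involve the widths. Beyond it the layers enter one at a time, narrowest first. Layer $l$ changes the exponent when the eigenvalues reach size $e^{-\Theta(m_l)}$.

**Theorem 4.3.** *Let $\phi$ be of Gaussian type, let $L\ge2$, and let all widths equal $m$. For $k,p\ge C$,*
$$
\log\frac1{\bar\lambda_k}\asymp\min\Big\{k,\ (k^2\log m)^{\frac13},\ (k^2m^{L-2}\log m)^{\frac1{L+1}}\Big\},
$$
$$
\log\frac1{T_p}\asymp\min\Big\{p,\ (p\log m)^{\frac12},\ (p\,m^{L-2}\log m)^{\frac1L}\Big\}.
$$
*If $L\ge3$ we fix $\epsilon\in(0,1)$, allow the constants to depend on it, and exclude $k\in[m^{3/2-\epsilon},m^{3/2+\epsilon}]$ and $p\in[m^{2-\epsilon},m^{2+\epsilon}]$.*

By Proposition 3.1 we may let $m\to\infty$ at fixed $k$ in both theorems. This gives the infinite width laws in the first column of Table 1.

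| Type | Infinite width | Law changes at | Eigenvalue there | Law as $k\to\infty$ |
|---|---|---|---|---|
| Tanh | $k^{2/3}$ | $k\asymp m^{3/2}$ | $e^{-\Theta(m)}$ | $(k^2m^{L-1})^{1/(L+2)}$ |
| Gaussian | $k$ | $k\asymp\log m$ | $m^{-\Theta(1)}$ | $(k^2m^{L-2}\log m)^{1/(L+1)}$ |

*Table 1: The order of $\log(1/\bar\lambda_k)$ for $L\ge2$ hidden layers of width $m$.*

For Tanh, the infinite width law gives the right order down to eigenvalues that are exponentially small in the width. For GELU it already fails at polynomially small eigenvalues. Indeed, given $A>0$, take $k=\lceil C_A\log m\rceil$ with $C_A$ large. Then for all large $m$, Theorem 4.3 shows that $\bar\lambda_k$ is at least $m^A$ times its infinite width value.

**Corollary 4.4.**

1. *Let $\mathcal H,\mathcal H'$ be the RKHSs of the mean NTKs of two finite networks of Tanh type. If $L<L'$, or if $L=L'$ and $D>D'$, then $\mathcal H\subsetneq\mathcal H'$.*
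2. *Let $\mathcal H$ be the RKHS of an infinite width NTK of either type and any depth. Let $\mathcal H'$ be the RKHS of the mean NTK of a finite network, either of Tanh type with $L'\ge2$, or of Gaussian type with $L'\ge3$ and equal widths. Then $\mathcal H\subsetneq\mathcal H'$.*

Our lower bounds for smooth activations use only the gradient in the output weights. The results for these activations therefore also hold for the covariance kernel $\mathbb E[f(x)f(y)]$, that is, for the mean power spectrum of the random network itself.

## 5 Conclusion

For smooth activations, the decay exponent of the NTK spectrum is independent of depth at infinite width and depends on depth at every finite width. The frequency at which the two regimes separate is polynomial in the width for Tanh and logarithmic for GELU.

Our results concern the mean kernel, and hence infinite ensembles. The far tail is produced by rare initializations and does not describe one typical network, whose NTK has finite rank. We have not determined the order inside the window excluded from Theorem 4.3, the exact constant for Gaussian type, or the asymptotics of individual coefficients as opposed to their tails.

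# Appendix

- Appendix A checks the examples and proves two general lemmas.
- Appendix B proves Proposition 3.1, Theorem 3.3 and the ReLU case of Theorem 3.2.
- Appendix C derives the remaining results from Theorem 3.3.

## A Background material

### A.1 Activation functions

Each of our examples is analytic, is not a polynomial, and has bounded $\phi'$. Each also has a derivative of the form $\phi^{(j)}(x)=\int e^{ix\xi}\chi(\xi)\,d\xi$ with $\chi$ even and nonnegative. Writing $S(\xi)=\pi\xi/\sinh(\pi\xi)$, the function $\chi$ is proportional to:

- $S(\xi/2)$ for Tanh ($j=1$);
- $S(\xi)$ for Sigmoid ($j=1$) and Softplus ($j=2$);
- $S(\xi)-\xi S'(\xi)$ for SiLU ($j=2$);
- a Gaussian for Gaussian densities ($j=0$) and Erf ($j=1$);
- $(1+\xi^2)e^{-\xi^2/2}$ for GELU ($j=2$).

Let $I_r=\int|\xi|^r\chi$. If $\log\chi\sim-a|\xi|$ then $I_r=r!\,a^{-r}e^{o(r)}$. If $\log\chi\sim-\sigma^2\xi^2/2$ then $I_r=\sqrt{r!}\,\sigma^{-r}e^{o(r)}$.

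We have $|\phi^{(j+r)}|\le I_r$, with equality at $0$ when $r$ is even. For even $r$ it follows that $|\phi^{(j+r)}(x)|\ge I_r/2$ whenever $|x|\le I_r/(2I_{r+1})=e^{-o(r)}$. Hence both $\phi^{(j+r)}$ and its antiderivative $\phi^{(j+r-1)}$ have $\|\cdot\|_I$ norm at least $I_re^{-o(r)}$. This verifies Assumption 2.

For any $\phi$ satisfying Assumption 2 we use the majorant $\psi(y)=\sum_{k\ge1}\|\phi^{(k)}\|_\infty y^k/k!$. It is finite for $y<a$ in the Tanh type case and for all $y$ in the Gaussian type case. For real $x$ and complex $y$, the holomorphic extension of $\phi$ satisfies
$$
|\phi(x+y)-\phi(x)|\le\psi(|y|),\qquad|\phi'(x+y)|\le\psi'(|y|).
$$
For Gaussian type, Cauchy–Schwarz gives
$$
\psi(y)^2\le2\min(1,B^2y^2)\,e^{2B^2y^2}. \tag{2}
$$
For Tanh type, $\psi(y)\le By/(1-By)$ when $By<1$. Consequently
$$
\psi(y/4B)^2\le y^2e^{y^2/8} \tag{3}
$$
for $0\le y\le1$ in the Tanh type case, and for all $y\ge0$ in the Gaussian type case.

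### A.2 Polynomials in a Gaussian variable

**Lemma A.1.** *Let $P(z)=\sum_{k=0}^rA_kz^k$ have coefficients in a real Hilbert space, and let $Z\sim\mathcal N(0,1)$.*

1. *For every $k$, $\ \mathbb E\|P(Z)\|^2\ge2^{-r}k!\,\|A_k\|^2$.*
2. *If $\|A_k\|\le K^r\|A_r\|$ for all $k$, then $\mathbb E\|P(Z)\|^2\ge e^{-o(r)}2^rr!\,\|A_r\|^2$, where $o(r)$ depends only on $K$.*

*Proof.* By projecting onto the relevant coefficient we may assume that $P$ is scalar.

(1) The normalized Hermite polynomials satisfy $h_n^{(k)}=\big(k!\binom nk\big)^{1/2}h_{n-k}$ and $|h_n(0)|\le1$. Expanding $P$ in this basis and applying Cauchy–Schwarz,
$$
(k!A_k)^2=P^{(k)}(0)^2\le k!\sum_{n=k}^r\binom nk\,\mathbb EP(Z)^2\le k!\,2^r\,\mathbb EP(Z)^2 .
$$

(2) Normalize $A_r=1$, fix $\eta\in(0,1)$, and let $N=\lfloor\eta r\rfloor$. For $z\ge\sqrt{2r}$, separating the top $N+1$ terms gives
$$
z^{-r}P(z)=G(\sqrt{2r}/z)+E(z),\qquad|E(z)|\le rK^r(2r)^{-\eta r/2},
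$$
where $G$ is a polynomial of degree at most $N$ with $G(0)=1$.

Expand $G$ in the Legendre polynomials of the interval $[(1+\eta)^{-1},1]$. When this interval is mapped to $[-1,1]$, the point $0$ goes to a point of modulus at most $3/\eta$. There the $j$th Legendre polynomial is at most $(6/\eta)^j$ in absolute value. By Cauchy–Schwarz, the mean square of $G$ on the interval is at least $(N+1)^{-2}(\eta/6)^{2N}$.

The error $E$ is superexponentially small in $r$. Integrating over $\sqrt{2r}\le z\le(1+\eta)\sqrt{2r}$ therefore gives
$$
\mathbb EP(Z)^2\ge(2r)^re^{-(1+\eta)^2r}(\eta/6)^{2\eta r}e^{-o(r)} .
$$
Now let $\eta\to0$. ∎

### A.3 From moments to tails

The first part below is the standard Paley–Zygmund argument, as used by Gluskin & Kwapień (1995). The second is a form of the Tauberian theorem of Kasahara (1978).

**Lemma A.2.** *Let $X\ge0$ be a random variable and let $b,K\ge1$.*

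1. *Let $Q>0$ satisfy $sQ(r)\le Q(sr)\le s^bQ(r)$ for $r,s\ge1$, and let $y\ge8K$. Suppose $Q(r)/K\le\|X\|_r\le KQ(r)$ for all integers $r\in[y/8K,8Ky]$. Then $-\log\mathbb P(X\ge Q(y))\asymp y$, with constants depending only on $K$ and $b$.*
2. *If $\|X\|_r\sim D^{-1}(2r/e)^b$ along the integers, then $-\log\mathbb P(X\ge x)\sim\frac b2(Dx)^{1/b}$.*

*Proof.* (1) For $r=\lfloor y/eK\rfloor$ we have $\|X\|_r\le Q(y)/e$, so Markov's inequality bounds the probability by $e^{-r}$. For $r=\lceil2Ky\rceil$ we have $\|X\|_r\ge2Q(y)$. The Paley–Zygmund inequality for $X^r$ then bounds the probability below by $\frac14(\|X\|_r/\|X\|_{2r})^{2r}\ge\frac14(2^bK^2)^{-2r}$.

(2) Let $U=\frac b2(DX)^{1/b}$. By monotonicity of the norms, $\|U\|_s\sim s/e$ as $s\to\infty$ through the reals. Markov's inequality gives $\mathbb P(U\ge s)\le e^{-s+o(s)}$.

For the converse fix $\eta\in(0,1)$, and let $\mathbb P_s$ be the probability measure with density proportional to $U^s$. Then
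$$
\mathbb E_s(U/s)^{\pm\eta s}=e^{s[(1\pm\eta)\log(1\pm\eta)\mp\eta]+o(s)}\le e^{\eta^2s+o(s)} .
$$
Hence $\mathbb P_s(|\log(U/s)|>2\eta)\to0$. For large $s$ this gives
$$
\mathbb P(U\ge se^{-2\eta})\ge\tfrac12(se^{2\eta})^{-s}\,\mathbb EU^s=e^{-(1+2\eta)s+o(s)} .
$$
Let $\eta\to0$. ∎

## B Expressing the mean NTK as a power series

We absorb the biases by setting $\bar u^{(0)}=(\gamma_wx,\gamma_b)$ and $\bar u^{(l)}=(u^{(l)},\sigma_b)$. Then $g_i^{(l)}=\langle\bar w^{(l)}_i,\bar u^{(l-1)}\rangle$, where the $\bar w_i^{(l)}$ are independent standard Gaussian vectors.

Let $\mathcal F_l$ be the $\sigma$-field of the first $l$ layers. Given $\mathcal F_{l-1}$, the $g_i^{(l)}$ are independent $\mathcal N(0,v_l)$ variables, where $v_l=\|\bar u^{(l-1)}\|^2\ge\min(1,\sigma_b^2)$. Since $\phi$ is Lipschitz, Minkowski's inequality and induction give
$$
\|v_l\|_n\le(Cn)^{l-1}\qquad(n\ge1). \tag{4}
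$$
Throughout, $\theta'$ denotes an independent copy of $\theta$.

### B.1 Proof of Proposition 3.1

The vectors $z=g^{(1)}(x)$ and $z'=g^{(1)}(y)$ are standard Gaussian, with coordinatewise correlation $\varrho=\gamma_b^2+\gamma_w^2\rho$. By the chain rule,
$$
\langle\nabla_\theta f(x),\nabla_\theta f(y)\rangle=\langle\nabla_\vartheta F(z),\nabla_\vartheta F(z')\rangle+\varrho\,\langle\nabla_zF(z),\nabla_zF(z')\rangle .
$$
Mehler's formula states that $\mathbb E\langle G(z),G(z')\rangle=\sum_n\varrho^n\,\mathbb E\|\Pi_nG\|^2$ for square integrable $G$. This gives the first series in (1), and the binomial theorem gives the second.

Let a hat denote the derivative with respect to $\theta$ in the direction $\theta'$. Given the earlier layers of $\theta$ and $\theta'$, the variable $\hat g_i^{(l+1)}$ is centered Gaussian with variance $\|\hat u^{(l)}\|^2+v_{l+1}$. The same holds for $\hat f$, without the bias term. Moreover $\|\hat u^{(l)}\|^2\le\Lambda^2\sigma_w^2\|\hat g^{(l)}\|^2/m_l$. By (4), Minkowski's inequality and induction,
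$$
3\,\mathbb E\|\nabla_\theta f\|^4=\mathbb E\hat f^4\le C. \tag{5}
$$
So $M_0\le C$, and the finite width NTKs are uniformly integrable. For activations with polynomially bounded derivative they converge in probability to the infinite width NTK as $m\to\infty$ (Yang, 2020). Hence their means converge too. ∎

### B.2 Upper bounds uniform in the widths

**Lemma B.1.** *Let $r\ge1$ and $n=r+1$. Let $0<q_1\le\dots\le q_L$, with $q_L\le1$ for Tanh type and $q_L\le n$ for Gaussian type. Suppose that*
$$
q_le^{q_l}\le3\,q_{l+1}m_l/n\qquad(l<L). \tag{6}
$$
*Then $M_r\le(r!)^2(Cn/q_1)^n$.*

*Proof.* **Step 1: removing the gradient.** The function
$$
P(\omega)=[t^n]f(x(t);\theta+\omega t\theta')
$$
is a polynomial in $\omega$ of degree at most $n$, and $P'(0)=\langle[t^r]\nabla_\theta f(x(t)),\theta'\rangle$. Hence $M_r=(r!)^2\|P'(0)\|_2^2$. Bernstein's inequality for polynomials, which extends to $L^2$-valued ones by duality, gives
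$$
\|P'(0)\|_2\le n^{L+1}\max_{|\omega|\le n^{-L}}\|P(\omega)\|_2 .
$$
It suffices to prove $\mathbb EP(\omega)^2\le(Cn/q_1)^n$ for each such $\omega$.

In the rest of this proof the network is evaluated at $(x(t),\theta+\omega t\theta')$, and $\mathcal F_l$ includes the first $l$ layers of $\theta'$. Given $\mathcal F_{l-1}$, the functions $g_i^{(l)}(t)$ are i.i.d. centered Gaussian processes, and $[t^j]g_i^{(l)}$ has variance
$$
s_{l,j}^2=\|[t^j]\bar u^{(l-1)}\|^2+\omega^2\|[t^{j-1}]\bar u^{(l-1)}\|^2\qquad(j\ge1). \tag{7}
$$
Let $R_l$ be the least number $R\ge1$ such that $s_{l,j}^2\le q_lR^j/n$ for $1\le j\le n$. Since $s_{1,j}^2\le2$, we have $R_1\le2n/q_1$. We will show that $\|R_l\|_n\le Cn/q_1$ for every $l\le L$.

**Step 2: one neuron.** Condition on $\mathcal F_{l-1}$ and write $[t^j]g_i^{(l)}=s_{l,j}Z_{ij}$ with $Z_{ij}$ standard normal. Set
$$
Y_i=\sum_{j=1}^n2^{-j}|Z_{ij}|,\qquad V_i=\min(Y_i^2,n),\qquad\zeta_i=\max(1,Y_i/\sqrt n).
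$$
The $Y_i$ are i.i.d., and $\mathbb Ee^{3Y_i^2/8}\le2$ by convexity. At the radius $\delta_i=(8B\zeta_i\sqrt{R_l})^{-1}$,
$$
\sum_{j=1}^n\big|[t^j]g_i^{(l)}\big|\,\delta_i^j\le\frac1{4B}\sqrt{\frac{q_l}n}\,\frac{Y_i}{\zeta_i}=\frac1{4B}\sqrt{\frac{q_lV_i}n}.
$$
Composing Taylor series and using (3), we obtain for $1\le j\le n$
$$
\big([t^j]\phi(g_i^{(l)})\big)^2\le(64B^2R_l\zeta_i^2)^j\,\frac{q_lV_i}n\,e^{q_lV_i/8n}. \tag{8}
$$

**Step 3: averaging over a layer.** Let $l<L$ and $m=m_l$. Define
$$
X_i=\frac{q_l}{q_{l+1}}V_i\,e^{q_lV_i/8n},\qquad S_j=\frac1m\sum_{i=1}^m\zeta_i^{2j}X_i .
$$
Then (8) gives $n\|[t^j]u^{(l)}\|^2/q_{l+1}\le(CR_l)^jS_j$. By Hölder's inequality,
$$
S_j^{n/j}\le S_0^{n/j-1}S_n\le C^ne^{nS_0/24}S_n\qquad(1\le j\le n).
$$

We have $X_i\le Y_i^2e^{Y_i^2/8}$, and (6) gives $nX_i/m\le3Y_i^2$. Using $e^x\le1+xe^x$,
$$
\mathbb Ee^{nX_i/24m}\le1+\frac nm\,\mathbb E\big[Y_i^2e^{Y_i^2/4}\big]\le1+\frac{Cn}m .
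$$
Also $\zeta_i^{2n}\le16^ne^{Y_i^2/16}$. By independence and symmetry,
$$
\mathbb E\big[e^{nS_0/24}S_n\big]\le\Big(1+\frac{Cn}m\Big)^{m-1}\mathbb E\big[\zeta_1^{2n}Y_1^2e^{Y_1^2/4}\big]\le C^n .
$$

Let $R'$ be the least $R\ge1$ such that $\|[t^j]u^{(l)}\|^2\le q_{l+1}R^j/n$ for $1\le j\le n$. We have shown that $\mathbb E[(R')^n\mid\mathcal F_{l-1}]\le(CR_l)^n$. By (7),
$$
R_{l+1}\le2R'+n\omega^2v_{l+1}/q_1 .
$$
Since $\|\omega^2v_{l+1}\|_n\le C$ by (4), we get $\|R_{l+1}\|_n\le C\|R_l\|_n+Cn/q_1$. This completes the induction.

**Step 4: the output.** Given $\mathcal F_L$, the variable $P(\omega)$ is centered with variance $\|[t^n]u^{(L)}\|^2+\omega^2\|[t^r]u^{(L)}\|^2$. By (8) and $q_L\le n$, the expectation of this variance is at most $C^n\mathbb ER_L^n\le(Cn/q_1)^n$. ∎

*Upper bounds in Theorem 3.3 (1) and (3).* We apply the lemma with the following choices.

- For (1), and for either type, take $q_L=1$ and $q_l=q_{l+1}\min(1,m_l/n)$. Then (6) holds because $e^{q_l}\le3$.
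- For (3) with $L=2$ or $r\le m^{1-\eta}$, take $q_L=n$ and $q_l=q:=\min(n,\eta\log m)$ for $l<L$, with $\eta=\frac12$ if $L=2$. At $l=L-1$, (6) reads $qe^q\le3m$, which holds. At $l<L-1$ it follows from $e^q\le m^\eta\le m/r$.
- For (3) with $r\ge m\log m$, take $q_L=n$, $q_{L-1}=\frac12\log m$, and $q_l=q_{l+1}m/n$ for $l\le L-2$. Here $m\le n$, and $q_l\le\frac12$ for $l\le L-2$, so (6) holds.

In each case $n/q_1\le Cn^L$. The lemma therefore gives $M_r^{1/r}\lesssim r^3/q_1$, which is the claimed bound. ∎

### B.3 Lower bounds uniform in the widths

From now on the parameters are $\theta$ and the input is $x(t)$. Quantities without an argument are evaluated at $t=0$, and a dot denotes $\partial_t$. Let $H(t)=\phi(g_1^{(L)}(t))$. Keeping only the gradient in $W^{(L+1)}$,
$$
M_r\ge\sigma_w^2(r!)^2\,\mathbb E([t^r]H)^2. \tag{9}
$$

Write the component of $\dot{\bar u}^{(l-1)}$ orthogonal to $\bar u^{(l-1)}$ as $\tau_le_l$, where $\tau_l\ge0$ and $e_l$ is an $\mathcal F_{l-1}$-measurable unit vector orthogonal to $\bar u^{(l-1)}$. In particular $\tau_1=\gamma_w$. Put
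$$
\xi_i^{(l)}=g_i^{(l)}/\sqrt{v_l},\qquad Z_i^{(l)}=\langle\bar w_i^{(l)},e_l\rangle .
$$
Given $\mathcal F_{l-1}$ these are independent standard normal variables.

The forward pass $\mathcal G=\sigma(g^{(1)},\dots,g^{(L)})$ is generated by the $\xi$'s. Hence $Z^{(l)}$ is independent of $\mathcal G\vee\mathcal F_{l-1}$. Moreover, $\dot g^{(l)}$ equals $\tau_lZ^{(l)}$ plus an $\mathcal F_{l-1}$-measurable multiple of $g^{(l)}$. Given $\mathcal G\vee\mathcal F_{l-1}$, the vector $\dot u^{(l)}$ is therefore Gaussian with covariance
$$
\Sigma_l=\frac{\sigma_w^2\tau_l^2}{m_l}\operatorname{diag}\big(\phi'(g_i^{(l)})^2\big). \tag{10}
$$

**Lemma B.2.** *For each $l\le L$ there is an event $\mathcal E_l\in\sigma(g^{(1)},\dots,g^{(l-1)})$, on which $v_l\le C$, such that for all $r\ge1$*
$$
\mathbb E[\tau_l^{2r}1_{\mathcal E_l}]\ge c^r\prod_{j<l}(1+r/m_j)^r. \tag{11}
$$
*If the widths are fixed and $0<\Lambda_-<\Lambda$, then the event may instead be chosen so that, with constants depending on $\Lambda_-$,*
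$$
\mathbb E[\tau_l^{2r}1_{\mathcal E_l}]\ge c\,\gamma_w^{2r}\prod_{j<l}(2r-1)!!\,\Big(\frac{\Lambda_-^2\sigma_w^2}{m_j}\Big)^r. \tag{12}
$$

*Proof.* Let $\Delta_j=m_j^{-1}\sum_i\phi'(g_i^{(j)})^2$. If $v_j\le C_j$, then the conditional density of $g_i^{(j)}$ is bounded below on $[-1,1]$. Hence $\mathbb E[\Delta_j\mid\mathcal F_{j-1}]\ge2c_j$ for some $c_j>0$. Since $\Delta_j\le\Lambda^2$, we have $\Delta_j\ge c_j$ with conditional probability at least $c_j/\Lambda^2$. By Markov's inequality we can choose $C_{j+1}$ so that $v_{j+1}>C_{j+1}$ has at most half this probability. Starting from $C_1=1$, the event
$$
\mathcal E_l=\{\Delta_j\ge c_j\text{ and }v_{j+1}\le C_{j+1}\text{ for all }j<l\}
$$
thus has probability at least $c$.

The last coordinate of $\bar u^{(j)}(t)$ is the constant $\sigma_b$, so Cauchy–Schwarz gives $\tau_{j+1}^2\ge\sigma_b^2\|\dot u^{(j)}\|^2/v_{j+1}$. A Gaussian vector $U\in\mathbb R^m$ with covariance $\Sigma$ and any mean satisfies
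$$
\mathbb E\|U\|^{2r}\ge\max\big\{(\operatorname{Tr}\Sigma)^r,\ (2r-1)!!\,\|\Sigma\|^r\big\}\ge\big(c\,(1+r/m)\operatorname{Tr}\Sigma\big)^r .
$$
By (10), on $\mathcal E_l$ and for $j<l$,
$$
\mathbb E[\tau_{j+1}^{2r}\mid\mathcal G\vee\mathcal F_{j-1}]\ge c^r(1+r/m_j)^r\tau_j^{2r}.
$$
Iterating from $j=l-1$ down to $j=1$ proves (11).

For (12), choose a compact interval of positive length on which $|\phi'|\ge\Lambda_-$. Let $\mathcal E_l$ be the event that all preactivations in layers $j<l$ lie in this interval. It has positive probability, and $v_l$ is bounded on it. Since $m_j\ge2$, there is a $\mathcal G$-measurable unit vector $e\in\mathbb R^{m_j}$ orthogonal to $u^{(j)}$, and $\tau_{j+1}\ge|\langle e,\dot u^{(j)}\rangle|$. By (10), on $\mathcal E_l$ this inner product is conditionally Gaussian with variance at least $\Lambda_-^2\sigma_w^2\tau_j^2/m_j$. Iterate as before. ∎

*Lower bound in Theorem 3.3 (1).* Let $Z=Z_1^{(L)}$ and $\tilde w=\bar w_1^{(L)}-Ze_L$. Then $Z$ is independent of $(\tilde w,\mathcal F_{L-1})$, and
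$$
g_1^{(L)}(t)=\langle\tilde w,\bar u^{(L-1)}(t)\rangle+Z\ell(t),\qquad\ell(t)=\langle e_L,\bar u^{(L-1)}(t)\rangle=\tau_Lt+O(t^2).
$$
Because $\ell(0)=0$, we have
$$
[t^r]H=\sum_{k=0}^rA_kZ^k,\qquad A_r=\frac{\phi^{(r)}(g_1^{(L)})}{r!}\,\tau_L^r, \tag{13}
$$
with coefficients independent of $Z$. On $\mathcal E_L$, the density of $g_1^{(L)}$ given $\mathcal F_{L-1}$ is at least $c$ on $[-1,1]$. Hence
$$
\mathbb E\big[A_r^21_{\mathcal E_L}1_{|g_1^{(L)}|\le1}\big]\ge c\,\frac{\|\phi^{(r)}\|_I^2}{(r!)^2}\,\mathbb E[\tau_L^{2r}1_{\mathcal E_L}]. \tag{14}
$$
Combining (9), Lemma A.1 (1), (14) and (11), we obtain for either type
$$
M_r^{1/r}\gtrsim r^{1+2\nu}\prod_{l<L}(1+r/m_l). \tag{15}
$$
This proves part (1). Cauchy–Schwarz for the spectral measure of $\bar\Theta(\cos t)$ also gives $M_0\ge M_1^2/M_2\ge c$. ∎

For Gaussian type, (15) is not sharp. The larger contribution comes from high powers of a single neuron in layer $L-1$. Define
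$$
\Phi_x(y)=\phi(x+y)-\phi(x),\qquad c_{j,k}(x)=[y^j]\Phi_x(y)^k .
$$

**Lemma B.3.** *Let $\phi$ be of Gaussian type. There is a constant $C_*\ge1$ such that for all integers $n,k\ge1$, some integer $j\in[nk/C_*,C_*nk]$ satisfies $\|c_{j,k}\|_I^2\ge(16B^2n)^{-j}$.*

*Proof.* Let $S(y)=\sum_j\|c_{j,k}\|_I^2y^{2j}$. By Parseval's identity, $S(y)$ is the average of $|\Phi_x(ye^{i\alpha})|^{2k}$ over $x\in[-1,1]$ and $\alpha\in[0,2\pi]$. So (2) gives $S(y)\le2^ke^{2B^2y^2k}$. At $y_0=2B\sqrt n$, Jensen's inequality gives
$$
S(y_0)\ge\big(\|\phi^{(n)}\|_I^2\,y_0^{2n}/(n!)^2\big)^k\ge4^{nk}.
$$

The terms of $S(y_0)$ with $j>C_*nk$ sum to at most $4^{-C_*nk}S(2y_0)$, which is at most $1$ for large $C_*$. For $\epsilon\in(0,1)$, the terms with $j<nk/C_*$ sum to at most
$$
\epsilon^{-2nk/C_*}S(\epsilon y_0)\le\big(2\epsilon^{-2/C_*}e^{8B^4\epsilon^2}\big)^{nk}.
$$
This is at most $(5/2)^{nk}$ if we choose $\epsilon$ small and then $C_*$ large. The remaining terms therefore sum to at least $\frac12>\sum_{j\ge1}4^{-j}$. So one of them satisfies $\|c_{j,k}\|_I^2y_0^{2j}\ge4^{-j}$. ∎

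*Lower bound in Theorem 3.3 (3).* Put $x=g_1^{(L-1)}$, $g=g_1^{(L)}$ and $w=W_{11}^{(L)}$. Decompose the first neuron of layer $L-1$ as in (13). Then $[t^j]H$ is a polynomial of degree at most $j$ in $Z_1^{(L-1)}$, with coefficients independent of that variable. Its coefficient of degree $j$ is
$$
\tau_{L-1}^j\,[y^j]\,\phi\Big(g+\frac{\sigma_ww}{\sqrt m}\Phi_x(y)\Big)=\tau_{L-1}^j\sum_{k=1}^j\frac{\phi^{(k)}(g)}{k!}\Big(\frac{\sigma_ww}{\sqrt m}\Big)^kc_{j,k}(x). \tag{16}
$$

Condition on $\mathcal F_{L-2}$ and work on the event $\mathcal E_{L-1}$ of (11). We have
$$
g=\sigma_wm^{-1/2}w\,\phi(x)+U+\sigma_bb_1^{(L)},
$$
where $U$ is the contribution of the other neurons. It is centered, has $\mathbb EU^2\le C$, and is independent of $(x,w,b_1^{(L)})$. By Jensen's inequality, the density of $U+\sigma_bb_1^{(L)}$ at a point $s$ is at least $ce^{-s^2/2\sigma_b^2}$. So the joint density of $(x,g,w)$ is at least $ce^{-Cw^2}$ on $[-1,1]^2\times\mathbb R$.

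At the cost of a constant factor, we may therefore bound the second moment of (16) from below by treating $x,g,w$ as independent, with $x,g$ uniform and $w$ centered Gaussian of constant variance. Apply Lemma A.1 (1) first in $Z_1^{(L-1)}$ and then in $w$. Since $\|\phi^{(k)}\|_I^2\ge B^{-2k}k!$, we obtain for every $k\ge1$
$$
\mathbb E([t^j]H)^2\ge c^j\,j!\;m^{-k}\,\|c_{j,k}\|_I^2\;\mathbb E[\tau_{L-1}^{2j}1_{\mathcal E_{L-1}}]. \tag{17}
$$

Let $n=\lceil\log m\rceil$. If $r<C_*n$, the claim follows from (15). Otherwise take $k=\lfloor r/(C_*n)\rfloor$ and choose $j$ by Lemma B.3. Then $r/(2C_*^2)\le j\le r$ and $m^{-k}\ge e^{-C_*j}$. By (9), (11) and (17),
$$
M_j^{1/j}\gtrsim\frac{j^3}{n}\Big(1+\frac jm\Big)^{L-2}.
$$
Hölder's inequality gives $M_j\le M_0^{1-j/r}M_r^{j/r}$. Hence $M_r^{1/r}\gtrsim M_j^{1/j}$, which completes the proof. ∎

### B.4 The exact constant

We prove Theorem 3.3 (2). In this subsection the widths are fixed and $\phi$ is of Tanh type.

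*Upper bound.* Fix $\Lambda_+>\Lambda$ and $0<a_-<a$. Take $0<\epsilon<\min(1,a_-)$ so small that $\psi(y)\le\Lambda_+y$ on $[0,\epsilon]$. Define $\Gamma_0=1$ and
$$
\Gamma_l=(1+\epsilon)\gamma_w\|W^{(1)}\|\prod_{j=2}^l\frac{\Lambda_+\sigma_w\|W^{(j)}\|}{\sqrt{m_{j-1}}}.
$$
For complex $|t|\le\epsilon$ we have $\|x(t)-x(0)\|\le e^{|t|}-1\le(1+\epsilon)|t|$. By induction on $l\le L$, the function $g^{(l)}(t)$ is holomorphic and satisfies
$$
\|g^{(l)}(t)-g^{(l)}(0)\|\le\Gamma_l|t|\qquad\text{for }|t|\le\epsilon/\max_{j<L}\Gamma_j. \tag{18}
$$

Let $\delta$ be the smaller of this radius and $a_-/\Gamma_L$. On $|t|\le\delta$, every preactivation stays within distance $a_-$ of its real value at $t=0$. So $\nabla_\theta f(x(t))$ is holomorphic there and bounded by $C(1+\|\theta\|)^C$. Cauchy's estimate gives
$$
M_r\le C(r!)^2\,\mathbb E\Big[(1+\|\theta\|)^C\Big((\Gamma_L/a_-)^{2r}+\sum_{j<L}(\Gamma_j/\epsilon)^{2r}\Big)\Big].
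$$
A Gaussian matrix of fixed size satisfies $\mathbb E[(1+\|W\|_F)^C\|W\|_F^{2r}]=2^rr!\,e^{o(r)}$. The terms with $j<L$ thus contribute at most $C^r(r!)^{L+1}$ to $M_r$, which is negligible next to the first term. Letting $\epsilon\to0$, $\Lambda_+\to\Lambda$ and $a_-\to a$, we get
$$
M_r\le e^{o(r)}(r!)^{L+2}\Big(\frac{2^L\gamma_w^2}{a^2}\prod_{l<L}\frac{\Lambda^2\sigma_w^2}{m_l}\Big)^r=e^{o(r)}\,\frac{(2^rr!)^{L+2}}{D^r}.
$$

*Lower bound.* Take the event $\mathcal E_L$ of (12). Let $\mathcal E'\subset\mathcal E_L$ be the event that, in addition, $|g_1^{(L)}|\le1$ and the component of $\tilde w$ orthogonal to $\bar u^{(L-1)}$ has norm at most $1$. The last condition has constant positive probability and is independent of $(\mathcal F_{L-1},g_1^{(L)},Z)$. So (14) and (12) give
$$
\mathbb E[A_r^21_{\mathcal E'}]\ge e^{-o(r)}(2^rr!)^{L-1}\Big(\frac{\gamma_w^2}{a^2}\prod_{l<L}\frac{\Lambda_-^2\sigma_w^2}{m_l}\Big)^r. \tag{19}
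$$

We next bound the other coefficients in (13). On $\mathcal E'$ we have $\|\tilde w\|\le C$. Replace $Z$ by a complex number $z$ with $|z|\le1$, and let
$$
|t|\le\delta':=c\prod_{l<L}(1+\|W^{(l)}\|)^{-1}.
$$
If $c$ is small, (18) shows that $|\langle\tilde w+ze_L,\bar u^{(L-1)}(t)-\bar u^{(L-1)}(0)\rangle|\le a/2$. Cauchy's estimate in $(t,z)$ then gives $|A_k|\le\psi(a/2)(\delta')^{-r}$ on $\mathcal E'$. Together with (19),
$$
\mathbb E[A_k^21_{\mathcal E'}]\le C^r(r!)^{L-1}\le K^{2r}\,\mathbb E[A_r^21_{\mathcal E'}]\qquad(0\le k\le r)
$$
for a constant $K$.

Lemma A.1 (2) therefore applies to the polynomial with coefficients $A_k1_{\mathcal E'}$. With (9) and (19), and letting $\Lambda_-\to\Lambda$, it yields $M_r\ge e^{-o(r)}(2^rr!)^{L+2}D^{-r}$. Stirling's formula finishes the proof. ∎

### B.5 The ReLU case

We prove Theorem 3.2 (1), with the widths fixed. We claim that for $0<t\le1$
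$$
\bar\Theta(1)-\bar\Theta(\cos t)=\tfrac12\mathbb E\|\nabla_\theta f(x(t))-\nabla_\theta f(x(0))\|^2\asymp t. \tag{20}
$$

If every preactivation has the same sign at both inputs, the gradients differ by at most $t$ times a polynomial in $\|\theta\|$. A given neuron changes sign only if its bias lies in an interval determined by the other parameters, whose length is at most $t$ times a polynomial in those parameters. The gradients are polynomially bounded, so integrating over this bias first gives the upper bound.

For the lower bound, consider the event that all parameters after the first layer lie in $[1,2]$. On it all later neurons are active, and $\partial f/\partial b_1^{(1)}$ equals $1_{g_1^{(1)}>0}$ times a number that is at least $c$. Independently of this event, $g_1^{(1)}$ changes sign with probability $\pi^{-1}\arccos(\gamma_b^2+\gamma_w^2\cos t)\asymp t$. This proves (20).

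Now take $\cos t=1-1/p$. Since $1-(1-1/p)^q\asymp\min(1,q/p)$, (20) gives
$$
\sum_{q=1}^pT_q=\sum_q\bar\kappa_q\min(p,q)\asymp\sqrt p .
$$
As $T_q$ is nonincreasing, $pT_p\le C\sqrt p$. For a large fixed integer $K$ we also have $KpT_p\ge\sum_{p<q\le Kp}T_q\ge c\sqrt p$. ∎

## C Analyzing the spectrum of the mean NTK

Here $\phi$ satisfies Assumption 2. Let $N_k$ be the dimension of the space of spherical harmonics of frequency $k$, and let $P_k$ be the corresponding Gegenbauer polynomial with $P_k(1)=1$. Then $\bar\Theta=\sum_kN_k\bar\lambda_kP_k$. Define random variables $X$ and $Y$ by
$$
\mathbb P(X=p)=\bar\kappa_p/M_0,\qquad\mathbb P(Y=k^2)=N_k\bar\lambda_k/M_0 .
$$

**Lemma C.1.** *Let $\mu_r=(M_r/M_0)^{1/r}$. For $r\ge1$,*
$$
0\le\|X\|_r-\frac{\mu_r}{((2r-1)!!)^{1/r}}\le r,\qquad\mu_r\le\|Y\|_r\le d\mu_r,\qquad\mathbb EY^r\le C\,\frac{M_{r+d}}{M_0}.
$$

*Proof.* The function $\cos^pt$ is the characteristic function of a sum $S_p$ of $p$ independent signs. Hence $M_r=\sum_p\bar\kappa_p\,\mathbb ES_p^{2r}$. Counting pairings gives
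$$
(2r-1)!!\,(p-r)_+^r\le\mathbb ES_p^{2r}\le(2r-1)!!\,p^r,
$$
and the first claim follows from Minkowski's inequality.

Let $\alpha=(d-1)/2$ and let $(\alpha)_j$ denote the rising factorial. The classical expansion (Szegő, 1975, §4.9)
$$
P_k(\cos t)=\sum_{j=0}^k\binom kj\frac{(\alpha)_j(\alpha)_{k-j}}{(2\alpha)_k}\,e^{i(k-2j)t}
$$
shows that $P_k(\cos t)$ is the characteristic function of a variable $J_k$ with $|J_k|\le k$. Hence $M_r=\sum_kN_k\bar\lambda_k\,\mathbb EJ_k^{2r}$. Since $\mathbb EJ_k^2=P_k'(1)=k(k+d-1)/d$, Jensen's inequality gives the second claim. The third follows from $\mathbb P(J_k=k)=(\alpha)_k/(2\alpha)_k\ge ck^{-\alpha}$. ∎

To pass from tails to individual eigenvalues we need the eigenvalues to be nearly monotone. Monotonicity within each parity class is in the spirit of Yang & Salman (2019). The first layer bias links the two classes.

**Lemma C.2.** *For $j\ge k$ we have $\bar\lambda_j\le\gamma_b^{-2}\bar\lambda_k$. Consequently, for $k\ge1$ and $\epsilon\in(0,1)$,*
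$$
\bar\lambda_k\le M_0\,\mathbb P(Y\ge k^2)\le C_\epsilon\bar\lambda_k^{1-\epsilon}. \tag{21}
$$

*Proof.* Let $G$ be a polynomial kernel. The Funk–Hecke and Rodrigues formulas give the first identity below, and one integration by parts gives the second:
$$
\lambda_k(G)=\int_{-1}^1G^{(k)}w_k\,d\rho,\qquad\lambda_{k+1}(G)=\int_{-1}^1\rho\,G^{(k)}w_k\,d\rho,\qquad w_k=\frac{c_d(1-\rho^2)^{k+d/2-1}}{2^k(d/2)_k}.
$$
Here $c_d>0$ is a normalizing constant.

For $G=\rho^p$ with $p-k$ even and nonnegative, evaluating the beta integrals as in Azevedo & Menegatto (2015) gives $\lambda_{k+2}/\lambda_k=(p-k)/(p+k+d+1)$. For other $p$ both eigenvalues vanish. By (1), $\bar\lambda_{k+2}\le\bar\lambda_k$.

For $G=(\gamma_b^2+\gamma_w^2\rho)^n$ with $n\ge k$ and $\rho\in[0,1]$, the ratio $G^{(k)}(-\rho)/G^{(k)}(\rho)$ lies between $\min(0,\gamma_b^2-\gamma_w^2)$ and $1$. Therefore
$$
\rho\big(G^{(k)}(\rho)-G^{(k)}(-\rho)\big)\le\gamma_b^{-2}\big(G^{(k)}(\rho)+G^{(k)}(-\rho)\big).
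$$
Integrating against $w_k$ and summing over $n$ in (1) gives $\bar\lambda_{k+1}\le\gamma_b^{-2}\bar\lambda_k$. This proves the first claim.

The left inequality in (21) is immediate. For the right one,
$$
\sum_{j\ge k}N_j\bar\lambda_j\le C\bar\lambda_k^{1-\epsilon}\sum_{j\ge1}N_j\bar\lambda_j^\epsilon .
$$
The last sum is bounded uniformly in the widths. Indeed $N_j\le Cj^{d-1}$ and $\bar\lambda_j\le d^rM_rj^{-2r}$, and for each fixed $r$ Theorem 3.3 (1) bounds $M_r$ uniformly in the widths. ∎

*Proof of Theorems 3.2 (2) and 4.1.* By Theorem 3.3 (2) and Lemma C.1,
$$
\|X\|_r\sim D^{-1}(2r/e)^{L+1},\qquad\|Y\|_r\sim D^{-1}(2r/e)^{L+2}.
$$
Lemma A.2 (2) gives the tails of $X$ and $Y$. Now $T_p=M_0\mathbb P(X\ge p)$, and (21) shows that $\log\bar\lambda_k\sim\log\mathbb P(Y\ge k^2)$. ∎

*Proof of Theorem 4.2.* Let
$$
Q(r)=\max_{0\le j<L}\frac{r^{j+3}}{m_{(1)}\cdots m_{(j)}} .
$$
Theorem 3.3 (1) and Lemma C.1 give $\|Y\|_r\asymp Q(r)$ and $\|X\|_r\asymp Q(r)/r$. The two minima in the theorem are the solutions $y$ of $Q(y)=k^2$ and $Q(y)/y=p$. They tend to infinity with $k$ and $p$, uniformly in the widths. Apply Lemma A.2 (1), and then (21) with $\epsilon=\frac12$. ∎

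*Proof of Theorems 4.3 and 3.2 (3).* Argue in the same way, using Theorem 3.3 (3) and
$$
Q(r)=\max\Big\{r^2,\ \frac{r^3}{\log m},\ \frac{r^{L+1}}{m^{L-2}\log m}\Big\}.
$$
For $L=2$ nothing more is needed.

For $L\ge3$ take $\eta=\epsilon/(L+7)$. Lemma A.2 (1) uses only moments of order $r\in[y/8K,8Ky]$. If this range meets $(m^{1-\eta},m\log m)$ and $m$ exceeds a constant $m_0$, then $m^{1-2\eta}\le y\le m^{1+\eta}$. It follows that
$$
Q(y)\in[m^{3-\epsilon},m^{3+\epsilon}],\qquad Q(y)/y\in[m^{2-\epsilon},m^{2+\epsilon}],
$$
and these values of $k^2$ and $p$ were excluded. If $m\le m_0$, the orders $r$ in the gap are bounded, and the upper bound in Theorem 3.3 (1) covers them. This proves Theorem 4.3. Fixing $m$ and letting $p\to\infty$ gives Theorem 3.2 (3). ∎

*Proof of Corollary 4.4.* The RKHS consists of the functions whose harmonic components $f_k$ satisfy $\sum_k\|f_k\|_{L^2}^2/\bar\lambda_k<\infty$. The eigenvalues $\bar\lambda_k'$ are all positive, by our lower bounds and Lemma C.2. In each case of the corollary, Theorems 4.1–4.3 and their limits as $m\to\infty$ give $\bar\lambda_k/\bar\lambda_k'\to0$. For an infinite width kernel of either type it suffices here to use $\bar\lambda_k\le Ce^{-ck^{2/3}}$, which follows from the upper bound in Theorem 3.3 (1), Lemma C.1 and Markov's inequality. A ratio tending to zero implies strict inclusion. ∎
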